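# Analyzing Private Telemetry Collection Simply

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Kulkarni and Yekhanin showed how to collect counter data repeatedly under local differential privacy by combining a one-bit mechanism with α-point rounding and memoization. Their main result says that every round is as accurate as a single-round collection, and that users with the same behavior pattern of width $w$ remain indistinguishable up to a factor $e^{w\epsilon}$, however long the collection lasts.

We give a simpler proof, with the same constants. After a change of variables, all the privacy claims follow from one product formula, and all the accuracy claims from one expectation and a short tail estimate. The proof has no lemmas, never computes a rounding probability, and cites no concentration or composition theorem.

## 1 Introduction

A device that reports a usage counter every day reveals more than a device that reports it once. In the local model of differential privacy [13, 7, 5] each report is randomized, but a collector can average fresh noise away. Erlingsson, Pihur and Korolova [6] countered this with *memoization*: a user stores a noisy response and repeats it whenever the private value recurs.

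Counters drift, so exact values seldom recur. Ding, Kulkarni and Yekhanin [2] therefore round each counter, using a random offset drawn once per user, before looking up the stored response. Their main result on this algorithm consists of three statements, numbered here as in the arXiv version:

- the one-bit mechanism is private and accurate (Theorem 1);
- rounding costs no accuracy (Theorem 3);
- privacy loss within a behavior pattern is bounded in terms of its width (Theorem 4).

Their proof uses four lemmas, three further arguments and the Chernoff–Hoeffding bound. Later papers revisit the single-round mechanism [3, 14] or develop other memoized protocols [1]. We know of no other proof of the full result.

*We prove the three statements together, by analyzing the memoized algorithm directly. The single-round theorem is then a special case.*

**Our results.**

- We give a short, self-contained proof of the main result of [2] (Theorem 1 below). Its ingredients are known and are credited where they appear. What we contribute is an arrangement in which the intermediate results are unnecessary.
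- As a by-product, we obtain an unconditional privacy guarantee for users whose counters differ by a constant shift.
- The same notation gives brief proofs of two further results of [2], on output perturbation and on collecting several counters.

We do not treat the separate histogram mechanism or the bound on transition times [2, Theorems 2 and 5].

### 1.1 Preliminaries and problem formulation

Fix $\epsilon>0$. At time $t\in[T]$, user $i\in[n]$ holds a counter $x_i(t)\in[0,m]$. The counters are arbitrary but fixed, and different users use independent randomness. Logarithms are natural.

**Definition 1** ([7, 4]). A randomized algorithm $\mathcal A$ is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]$ for all inputs $x,x'$ and all sets $E$ of outputs.

Our output spaces are finite, so it suffices to check single outputs.

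**Estimation problem.** From one bit per user, the collector must estimate the mean $\sigma(t)=\frac1n\sum_i x_i(t)$.

### 1.2 Repeated collection and overview of the proof

Composing privacy guarantees round by round gives only the factor $e^{T\epsilon}$. The analysis has to replace $T$ by the width, and to show that the rounding which keeps the width small introduces no bias. We use three observations.

1) If $[0,m]$ is padded suitably at both ends, the two response probabilities are the relative lengths of the pieces into which the counter cuts the padded interval (Section 2).

2) Rounding adds an offset and subtracts a remainder. These have the same distribution, so they cancel in expectation (Sections 3.1 and 3.2).

3) Every possible response sequence has probability equal to a product of $w$ of the relative lengths (Section 3.2).

## 2 Single-round mechanism on a padded interval

**Collection mechanism 1BitMean** [2]. On input $x\in[0,m]$, the user sends a bit $b$ with

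$$\Pr[b=1]=\frac1{e^\epsilon+1}+\frac xm\cdot\frac{e^\epsilon-1}{e^\epsilon+1}.\tag{1}$$

**Mean estimation.** From the bits $b_i(t)$, the collector computes

$$\hat\sigma(t)=\frac mn\sum_{i=1}^n\frac{b_i(t)(e^\epsilon+1)-1}{e^\epsilon-1}.\tag{2}$$

**Change of variables.** Choose the padding $c$ so that $c+m=e^\epsilon c$, and let $L$ be the length of $[-c,m+c]$:

$$c=\frac m{e^\epsilon-1},\qquad L=m+2c=m\,\frac{e^\epsilon+1}{e^\epsilon-1}.$$

Write $p_z(x)$ for the probability of output $z$ on input $x$. Then (1) and (2) read

$$p_1(x)=\frac{c+x}L,\qquad p_0(x)=\frac{c+m-x}L,\qquad \hat\sigma(t)=\frac1n\sum_{i=1}^n\bigl(Lb_i(t)-c\bigr).\tag{3}$$

Thus the mechanism randomly rounds $x$ to an endpoint of the padded interval. Unbiased mechanisms of this kind go back to Duchi *et al.* [4]. The link between 1BitMean and random rounding is noted in [3, 14], and Youn *et al.* [15] likewise enlarge the range of a quantizer to obtain privacy.

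## 3 Memoization for continual collection

### 3.1 α-point rounding as subtraction of a remainder

The algorithm of [2] has a granularity $s$ dividing $m$. Let $A=\{0,s,2s,\dots,m\}$. Each user proceeds as follows.

1. At setup, draw a uniform *offset* $\alpha$, from $\{0,\dots,s-1\}$ for integer counters or from $[0,s)$ for real counters.
2. For each $a\in A$, run 1BitMean on $a$ and store the bit. These runs are independent of each other and of $\alpha$.
3. At time $t$, send the stored bit $b(t)$ belonging to

$$y(t)=x(t)+\alpha-\bigl((x(t)+\alpha)\bmod s\bigr).\tag{4}$$

The value $y(t)$ is the largest multiple of $s$ not exceeding $x(t)+\alpha$, so it lies in $A$. This is the rule of [2], which is stated there in two cases: round up if $x(t)+\alpha$ reaches the next grid point, and down otherwise.

In signal processing, such an offset is called *dither*, and its unbiasedness is classical [10, 9]. The integer form is Hermite's identity. See [12] for another use of an offset that is drawn only once.

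### 3.2 Privacy and accuracy under permanent memoization

**Definition 2** ([2]). A user's *behavior pattern* is the partition of $[T]$ in which $t$ and $t'$ share a block exactly when $y(t)=y(t')$. Its *width* is the number of blocks.

In [2] a pattern is the sequence $y$ up to a permutation of $A$. This is equivalent, because two sequences differ by such a permutation exactly when they induce the same partition. We write $\mathbf b_U\in\{0,1\}^T$ for the response sequence of user $U$.

**Theorem 1** ([2, Theorems 1, 3 and 4]). *For every $s$ and $T$, the algorithm has the following properties.*

**(a) Privacy.** *Suppose that users $U$ and $V$ have offsets for which their patterns coincide and have width $w$. Given these offsets, every $\mathbf z\in\{0,1\}^T$ satisfies*

$$\Pr[\mathbf b_U=\mathbf z]\le e^{w\epsilon}\Pr[\mathbf b_V=\mathbf z].$$

*The same holds given any positive-probability event consisting of such pairs of offsets. Each single round is $\epsilon$-LDP.*

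**(b) Accuracy.** *In each round $t$, the bit $b_i(t)$ has distribution (1) with $x=x_i(t)$, and $\hat\sigma(t)$ is unbiased. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat\sigma(t)-\sigma(t)|\le\frac m{\sqrt{2n}}\cdot\frac{e^\epsilon+1}{e^\epsilon-1}\cdot\sqrt{\log\frac2\delta}.$$

*The single-round conclusions also hold for 1BitMean without rounding, on arbitrary counters in $[0,m]$.*

**Proof.** For the mechanism without rounding, read what follows with $T=1$ and $y=x$.

(a) Fix a user's offset, and let $a_1,\dots,a_w$ be the distinct values of $y$ on the blocks. A string $\mathbf z$ that is not constant on every block has probability zero. A string with value $z_j$ on block $j$ prescribes $w$ independent stored bits. Both numerators $c+x$ and $c+m-x$ in (3) lie in $[c,e^\epsilon c]$, so

$$\Pr[\mathbf b=\mathbf z\mid\alpha]=\prod_{j=1}^w p_{z_j}(a_j)\in\bigl[(c/L)^w,\ e^{w\epsilon}(c/L)^w\bigr].\tag{5}$$

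For two users with the same pattern, the probabilities are therefore both zero or both in this interval. This gives the inequality, and averaging over offsets preserves it. In a single round there is only one pattern, of width 1, which gives $\epsilon$-LDP.

(b) Fix a round and drop $t$. The remainder in (4) has the same distribution as $\alpha$, since translation modulo $s$ preserves the uniform distribution. Given $\alpha$, the bit $b$ has mean $(c+y)/L$. Hence

$$\mathbf E[Lb-c]=\mathbf E[y]=x.\tag{6}$$

So $b$ has distribution (1), $\hat\sigma$ is unbiased, and $\hat\sigma-\sigma=LS/n$, where $S=\sum_i(b_i-\mu_i)$ and $\mu_i=\mathbf E[b_i]$.

We bound $S$ by Hoeffding's argument [8]. By independence of the users,

$$\psi(\lambda):=\log\mathbf E[e^{\lambda S}]=\sum_i\bigl(\log(1-\mu_i+\mu_ie^\lambda)-\lambda\mu_i\bigr).$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=\sum_i r_i(1-r_i)\le n/4$, where $r_i=\mu_ie^\lambda/(1-\mu_i+\mu_ie^\lambda)$. Thus $\psi(\lambda)\le n\lambda^2/8$ for all real $\lambda$. For $\theta=\sqrt{\log(2/\delta)/(2n)}$, Markov's inequality applied to $e^{\pm4\theta S}$ gives

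$$\Pr\bigl[|\hat\sigma-\sigma|\ge L\theta\bigr]=\Pr\bigl[|S|\ge n\theta\bigr]\le2e^{2n\theta^2-4n\theta^2}=\delta.$$

The quantity $L\theta$ is the stated bound. ∎

#### 3.2.1 Reading the hypotheses

Our statement makes two conventions of [2] explicit. Neither weakens the result, since it fails without them.

First, [2] uses integer offsets, and its accuracy claim then requires integer counters. If $s=m=1$ and every counter equals $1/2$, an integer offset rounds them all to $0$. This is why we use real offsets for real counters. Part (a) does not use the distribution of the offsets, so it also covers real counters with integer offsets.

Second, a pattern depends on the offset, so equality of patterns is an event on which one must condition. Take $s=m=2$, with counters $(0,1)$ for $U$ and $(0,0)$ for $V$. The patterns agree when $\alpha_U=0$. Without conditioning, however, $U$ can send two different bits and $V$ cannot.

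#### 3.2.2 Comparison with earlier proofs

| Step in [2] | Here |
|---|---|
| Lemma 1 (privacy of one bit), then Theorem 4 (privacy of a sequence) | Formula (5) |
| Lemma 2 (unbiased estimator), Lemma 4 (unbiased rounding), Theorem 3 (distribution of the bit after rounding) | Formula (6) |
| Lemma 3 and Theorem 1 (successive rescalings of a cited tail bound) | $\hat\sigma-\sigma=LS/n$, with the tail bound proved in place |

The main saving is in the second row. The original argument writes down the probabilities of rounding up and down, expands the resulting mixture of response distributions, and separately computes the mean of the estimator. Formula (6) needs none of these calculations. The principle behind its first equality, that the response depends on a random input only through its mean, also appears in [3, Proposition 5].

The idea in the first row, that a response sequence is determined by $w$ stored bits, is that of [2]. Bounding its probability for one user at a time removes the need to establish single-round privacy first.

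### 3.3 Example

It is argued informally in [2, Section 3.3] that age in days can be collected safely. The translation invariance used for (6) turns this into a bound with no conditioning.

**Corollary 2.** *Suppose that $x_V(t)=x_U(t)+\Delta$ for all $t$, and let $D=\max_t x_U(t)-\min_t x_U(t)$. Then, over all the randomness of the algorithm,*

$$\Pr[\mathbf b_U=\mathbf z]\le e^{(\lceil D/s\rceil+1)\epsilon}\Pr[\mathbf b_V=\mathbf z]\qquad\text{for all }\mathbf z.$$

**Proof.** Couple the offsets by $\alpha_U=(\alpha_V+\Delta)\bmod s$, which leaves each uniform. The remainders in (4) then agree at all times, so $y_V-y_U$ is constant and the patterns coincide. The values $y_U(t)$ lie among $\lceil D/s\rceil+1$ consecutive grid points, which bounds the width. Apply Theorem 1(a) to each pair of offsets and average. ∎

The ages of two users differ by a constant. With $s=m$, the entire response sequence is therefore $2\epsilon$-LDP as a function of the birth date, for as long as ages stay in $[0,m]$.

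## 4 Output perturbation

Following [6], the algorithm of [2] may also flip each transmitted bit independently with probability $\gamma<1/2$. In a single round, this only lengthens the padding.

**Theorem 3** ([2, Theorem 6]). *In each round, the perturbed bit is distributed as the output of 1BitMean with parameter*

$$\epsilon'=\log\frac{(1-2\gamma)\frac{e^\epsilon}{e^\epsilon+1}+\gamma}{(1-2\gamma)\frac1{e^\epsilon+1}+\gamma}.$$

*With probability at least $1-\delta$, the estimator (2) with parameter $\epsilon'$ has error at most $\frac L{1-2\gamma}\sqrt{\log(2/\delta)/(2n)}$.*

**Proof.** Put $L'=L/(1-2\gamma)$ and $c'=c+\gamma L'$, so that $L'=m+2c'$. By Theorem 1(b), the perturbed bit equals 1 with probability

$$\gamma+(1-2\gamma)\frac{c+x}L=\frac{c'+x}{L'}.$$

This is (3) with padding $c'$. Its parameter is the logarithm of the ratio of its values at $x=m$ and $x=0$, which is $\epsilon'$. The error bound is that of Theorem 1(b) with $L'$ in place of $L$. ∎

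## 5 Collecting several counters

In the deployment described in [2], a user reports several counters whose sum is at most $m$. The original analysis splits the coordinates by response and solves an extremal problem for each part. Comparing every input with the zero input avoids both steps.

**Theorem 4** ([2, Theorem 7]). *Running 1BitMean independently on counters $x_1,\dots,x_k\ge0$ with $\sum_jx_j\le m$ is $(\epsilon+e^\epsilon-1)$-LDP.*

**Proof.** Put $u=x/m$. By (3), $p_z(x)/p_z(0)=1+u(r-1)$, where $r=e^{(2z-1)\epsilon}$. Convexity of $u\mapsto r^u$ and the inequality $1+v\le e^v$ give

$$e^{-\epsilon u}\le r^u\le1+u(r-1)\le e^{(e^\epsilon-1)u}.$$

Multiply over the counters, whose values of $u$ sum to at most 1. The probability of any output, divided by its probability on the zero input, lies in $[e^{-\epsilon},e^{e^\epsilon-1}]$. Its probabilities on two inputs therefore have ratio at most $e^{\epsilon+e^\epsilon-1}$. ∎
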